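\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\newtheorem{examp}{Example}

\newcommand{\epsi}{\varepsilon}
\newcommand{\reals}{\mathbb{R}_{\ge0}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\maxi}{\ensuremath{\texttt{MAXI}}\xspace}
\newcommand{\maxiOne}{\ensuremath{\texttt{MAXI}_1}\xspace}
\newcommand{\bc}{\texttt{BC}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}

\title{A Note on the Approximation Threshold of\\ Submodular Maximization over Independence Systems}
\author{Claude}
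\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a submodular function can be maximized over a general independence system on $n$ elements. Kuhnle (2019) showed that ratio $(2/n)^{1-\epsi}$ is hard to obtain, even if all bases have equal size. We show that the threshold is $\Theta(\log n/n)$: when the instance is given by circuits, a polynomial-time algorithm beats $\log n/n$ by a computable unbounded factor if and only if FPT = W[P]. We also find the leading constant. With $n^c$ oracle queries, $c>1$, the best randomized ratio is $(e+o(1))\,c\ln n/n$ in general and $(\kappa+o(1))\,c\ln n/n$ when all bases have equal size, where $\kappa=3.591\ldots$ solves $\kappa\ln\kappa=\kappa+1$. Finally, under the randomized Strong Exponential Time Hypothesis, no algorithm running in time $O(n^c)$ improves these constants, even if it is given the circuits.
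\end{abstract}

\section{Introduction}\label{sect:intro}
Submodular functions\footnote{A set function $f$ on $U$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq U$.} model objectives, such as coverage and diversity, in which an element is worth less once others have been chosen. The weakest structure commonly imposed on the feasible sets is that of an independence system.\footnote{That is, a nonempty family of subsets of $U$ that is closed under taking subsets.} Following \citet{Kuhnle2019}, we write \maxi for the resulting problem: for a submodular $f:2^U\to\reals$ and an independence system $\mathcal I$ on a set $U$ of $n$ elements, find a set that attains
\[
\OPT=\max_{S\in\mathcal I}f(S).
\]
The special case in which all maximal members of $\mathcal I$ have equal size is \maxiOne.

The main theorem of \citet{Kuhnle2019} excludes polynomial-time ratios better than $(2/n)^{1-\epsi}$ on \maxiOne, unless NP = ZPP. This determines the exponent of $n$, but leaves a factor $n^{\epsi}$ undecided. In this work, we close that gap.

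\paragraph{Contributions}
Let $\kappa=3.591\ldots$ be the root of $\kappa\ln\kappa=\kappa+1$. Throughout the paper,
\[
\lambda=e \text{ for } \maxi,\qquad \lambda=\kappa \text{ for } \maxiOne.
\]
All of our hardness results hold for \emph{counting objectives} $f(S)=|S\cap V|$, which are monotone and modular. Our algorithms do not require monotonicity.
\begin{itemize}
\item We show that no deterministic polynomial-time algorithm for \maxiOne has ratio $g(n)\log n/n$, for any computable, nondecreasing, unbounded $g$, unless FPT = W[P] (Theorem~\ref{thm:main}). The ratio is optimal, since every constant $g$ can be achieved. The hypothesis is stronger than P $\ne$ NP, but it is necessary: if FPT = W[P], such an algorithm exists. The proof does not use the PCP theorem.
\item We determine the leading constant in the oracle model. If $Q/n\to\infty$ and $\ln Q=o(n)$, the best ratios with $Q$ queries are
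\[
(1+o(1))\frac{\lambda\ln Q}{n}\quad\text{(randomized)},\qquad
(1+o(1))\frac{\lambda\ln (Q/n)}{n}\quad\text{(deterministic)}.
\]
Both are attained by a new algorithm, BlockCover (Alg.~\ref{alg:bc} and Corollary~\ref{cor:tight}).
\item We show that access to a description of the instance does not improve the constant. Under randomized SETH, ratio $(1+\epsi)\lambda c\ln n/n$ is impossible in time $O(n^c)$, even for circuits of size $n^{1+\epsi}$ (Theorem~\ref{thm:seth}).
\end{itemize}

\paragraph{Related work}
\citet{Kuhnle2019} pads the independent sets of a graph with dummy elements and applies the theorem of \citet{Hastad1999}. Stronger results on graphs pass through the same reduction. The theorem of \citet{Zuckerman2007} weakens the hypothesis to P $\ne$ NP. That of \citet{Khot2006} excludes ratio $2^{(\log n)^{3/4+\gamma}}/n$ for every $\gamma>0$, unless NP has randomized quasi-polynomial-time algorithms. This is the strongest published bound we know for explicit instances; Proposition~\ref{prop:qp} replaces $3/4+\gamma$ by $\gamma$ under the same hypothesis. The reduction from graphs cannot give Theorem~\ref{thm:main}, since graphs admit ratio $\Omega(\log^3 n/(n(\log\log n)^2))$ \citep{Feige2004}. Our instances do not come from graphs, and we claim nothing new about graphs.

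On the algorithmic side, \citet{Kuhnle2019} proves ratio $2/n$ for the greedy algorithm on monotone instances of \maxiOne with two disjoint bases. \citet{Halldorsson2000} obtains ratio $\Omega(\log n/n)$ for weighted hereditary problems by partitioning the ground set and searching each part exhaustively. His argument applies to submodular functions, and with $nq$ queries it gives about $1.44\ln q/n$. BlockCover refines it with covering families, which \citet{Esmer2022,Esmer2023} used for exponential-time approximation of minimization problems. Hiding a random set from an oracle algorithm is a standard technique, and we regard the order $\log n/n$ in the oracle model as folklore; see \citet{Filmus2021} for the same order in XOS maximization. In that model, our contribution is the constant. Far better ratios are known for $p$-systems and $p$-extendible systems \citep{Fisher1978,Feldman2023}, which we do not study here.

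Our reduction encodes a witness so that any large feasible set reveals it. \citet{Marx2013} used error-correcting codes in this way for antimonotone circuits, to exclude ratios that depend only on the optimum. To reach $\log n/n$, we need constant-alphabet codes that can be list decoded from a $\tau$ fraction of their symbols and have rate $\Omega(\tau)$. Random linear codes have this property \citep{Guruswami2003}, whereas the explicit codes of \citet{BenAroya2020} have rate $\tau^{1+\gamma}$. Since we can afford long lists, we obtain a suitable explicit code by combining the small-bias constructions of \citet{Naor1993} and \citet{Alon1992} with the point--line condenser of \citet{Zuckerman2007}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the models and states the results we cite. Section~\ref{sect:hard} proves the threshold $\Theta(\log n/n)$. Section~\ref{sect:constant} shows that the constant $\lambda$ cannot be exceeded, and Section~\ref{sect:alg} gives the algorithm that attains it.

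\section{Preliminaries}\label{sec:prelim}
We write $\log$ for $\log_2$ and $[v]$ for $\{1,\dots,v\}$. Members of $\mathcal I$ are \emph{independent}, and maximal ones are \emph{bases}. In \maxiOne, only the bases of the whole ground set need have equal size; nothing is assumed about restrictions of $\mathcal I$ to subsets of $U$.

\begin{deff}[Input Models]
In the \emph{oracle model}, a query returns $f(S)$ or reports whether $S\in\mathcal I$. In the \emph{circuit model}, the input consists of two Boolean circuits with $n$ inputs. One decides membership in $\mathcal I$, and the other computes an integer-valued $f$ in binary. The circuits are promised to describe a valid instance, and their total length is $N\ge n$.
\end{deff}

\begin{deff}[Ratio]
An algorithm has ratio $\rho(n)$ if, on every instance with $n$ sufficiently large, it returns $S\in\mathcal I$ with $f(S)\ge\rho(n)\OPT$. A randomized algorithm must do so with probability at least $2/3$.
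\end{deff}

\begin{deff}[Hypotheses]
Weighted circuit satisfiability asks whether a circuit of size $s$ accepts an input with exactly $c$ ones. It is complete for W[P]. Thus FPT = W[P] means that it can be solved in time $\phi(c)s^{O(1)}$ for a computable $\phi$; this would refute the Exponential Time Hypothesis \citep[see][]{Flum2006}. \emph{Randomized SETH} \citep[cf.][]{Impagliazzo2001} states that for every $\eta>0$ there is a $d$ such that $d$-SAT on $m$ variables has no bounded-error algorithm with running time $O(2^{(1-\eta)m})$.
\end{deff}

Besides the Chernoff and Hoeffding bounds, we use three published results.
\begin{itemize}
\item[(F1)] If FPT = W[P], there is a computable, nondecreasing, unbounded $\iota:\mathbb N\to\mathbb N$ such that P contains every language accepted in polynomial time with $\iota(N)\log N$ nondeterministic bits on inputs of length $N$ (\citealp{Cai1995}; see \citealp[Chapter 3]{Flum2006}).
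\item[(F2)] There is an absolute constant $C\ge1$ such that, for every prime $p$ and every $M\le p^{4/3}$, at most $M$ points and at most $M$ lines in $\F_p^2$ have at most $CM^{22/15}$ incidences. This is a special case of \citet[Theorem 3]{Stevens2017}.
\item[(F3)] The deterministic double greedy algorithm has ratio $1/3$ for maximizing a non-negative submodular function over all subsets of a set $B$, and it makes $O(|B|)$ queries \citep{Buchbinder2015}.
\end{itemize}

\section{Tight Hardness of Maximization over Independence Systems}\label{sect:hard}
In this section, we prove the main theorem by a reduction from circuit satisfiability. The idea is to represent each assignment $x$ by a set $O_x$ that contains a constant fraction of the ground set, in such a way that a few elements of $O_x$ narrow $x$ down to a short list. Small sets are always independent. A larger set is independent if its list contains a satisfying assignment, and this is easy to check because the list is short.

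\begin{deff}[Encoding]
Let $k,t,L$ be positive integers. A \emph{$(k,t,L)$-encoding} of $\{0,1\}^m$ on a set $V$ is a family of sets $O_x\subseteq V$, for $x\in\{0,1\}^m$, such that every $O_x$ has size at least $k$, and the list $\{x:T\subseteq O_x\}$ has at most $L$ members whenever $|T|\ge t$. A \emph{decoder} is a circuit that outputs this list on every such $T\subseteq V$.
\end{deff}

To equalize the sizes of the bases, we use the dummy elements of \citet{Kuhnle2019}, together with a truncation.

\begin{deff}[Padding]
Let $\mathcal J$ be an independence system on $V$, and let $D$ be a set of at least $k$ new elements. The \emph{$k$-padding} of $\mathcal J$ by $D$ is the family
\[
\{S\subseteq V\cup D:\ S\cap V\in\mathcal J,\ |S|\le k\}.
\]
\end{deff}
This family is closed under subsets. A member with fewer than $k$ elements can be extended by an element of $D$, so all bases have size $k$.

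\begin{deff}[Reduction $\Psi$]
Given a circuit $\Gamma$ with $m$ inputs and a $(k,t,L)$-encoding on $V$, let
\[
\mathcal J=\{T\subseteq V:\ |T|<t,\text{ or }T\subseteq O_x\text{ for some $x$ with }\Gamma(x)=1\}.
\]
The instance $\Psi(\Gamma)$ consists of the $k$-padding of $\mathcal J$ by exactly $k$ elements, and the objective $f(S)=|S\cap V|$. The unpadded instance $\Psi_0(\Gamma)$ consists of $\mathcal J$ and $f(S)=|S|$.
\end{deff}

\begin{examp}
Let $V=[3]\times\{0,1\}$ and $O_x=\{(1,x_1),(2,x_2),(3,x_1\oplus x_2)\}$. This is a $(3,2,1)$-encoding of $\{0,1\}^2$. For $\Gamma=x_1\wedge x_2$, the system $\mathcal J$ consists of the singletons and the subsets of $\{(1,1),(2,1),(3,0)\}$. The bases of $\Psi(\Gamma)$ are these sets, filled to size three with dummy elements. Every solution of value at least two reveals the satisfying assignment.
\end{examp}

\begin{lemma}\label{lem:red}
$\Psi(\Gamma)$ is an instance of \maxiOne, and $\Psi_0(\Gamma)$ is an instance of \maxi. For both instances:
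\begin{itemize}
\item[(i)] a solution of value at least $(t/k)\OPT$ has value at least $t$ if and only if $\Gamma$ is satisfiable;
\item[(ii)] the circuits can be assembled from one decoder, $L$ copies of $\Gamma$, and $O(L+n\log n)$ further gates.
\end{itemize}
\end{lemma}
\begin{proof}
Each of the two conditions that define $\mathcal J$ is inherited by subsets, and $\emptyset\in\mathcal J$. So $\mathcal J$ is an independence system, and its padding has bases of equal size.

\textbf{(i)}: If $\Gamma(x)=1$, any $k$ elements of $O_x$ form an independent set, so $\OPT\ge k$. If $\Gamma$ is unsatisfiable, then $\OPT<t$.

\textbf{(ii)}: Count $|S|$ and $|S\cap V|$, apply the decoder to $S\cap V$, and evaluate $\Gamma$ on each entry of the list. These values determine $f(S)$ and whether $S$ is independent.
\end{proof}

A random linear encoding already improves on the bound inherited from graphs. In randomized reductions, we always stop the approximation algorithm at its time bound, so a failed encoding affects only the error probability.

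\begin{proposition}\label{prop:qp}
Let $0<\gamma<1$. If a randomized polynomial-time algorithm has ratio $2^{(\log n)^\gamma}/n$ on \maxiOne, then NP has bounded-error quasi-polynomial-time algorithms.
\end{proposition}
\begin{proof}
Let $\Gamma$ have $m$ inputs, and put $h=\lceil(\log 9m)^{1/\gamma}\rceil$ and $v=2^h$. Draw $a_1,\dots,a_v\in\F_2^m$ independently and uniformly. Let $V=[v]\times\F_2$ and $O_x=\{(u,\langle a_u,x\rangle):u\in[v]\}$.

There are at most $2^{2hm}$ subspaces of codimension $2h$. The probability that one of them contains $a_u$ for $3m$ indices $u$ is at most $2^{2hm}v^{3m}2^{-6hm}=2^{-hm}$. Outside this event, the linear equations given by any $3m$ elements of $V$ have at most $v^2$ solutions. We then have a $(v,3m,v^2)$-encoding, which is decoded by Gaussian elimination. The instance $\Psi(\Gamma)$ has $n=3v$ and $t/k=9m/n\le2^{(\log n)^\gamma}/n$. By Lemma~\ref{lem:red}, satisfiability is decided in time $\poly(v,|\Gamma|)$.
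\end{proof}

For an exact equivalence, the encoding must be built deterministically. Call a map $E:X\to\Sigma^v$ \emph{$(t,L)$-decodable} if, whenever symbols are prescribed at $t$ coordinates, at most $L$ messages $x\in X$ have a codeword $E(x)$ with those symbols. Let $\theta_j=\frac23\left(\frac{89}{90}\right)^j$.

\begin{lemma}\label{lem:code}
There is a computable sequence of integers $a_0,a_1,\dots$ with the following property. Let $j\ge0$, $h\ge2$ and $A$ be integers with $h^{a_j}\le A\le v$, where $v=2^h$. Then the table of an $(h,A^{\theta_j})$-decodable map $E_j:[A]\to\Sigma_j^v$, with $\Sigma_j=\{0,1\}^{2^j}$, can be computed deterministically in time $(2^jv)^{O(1)}$, where the exponent is absolute.
\end{lemma}
\begin{proof}
We use induction on $j$.

\textbf{Base case.} Let $a_0=18$ and $\ell=\lceil(\log A)/2\rceil\le h$. Index the coordinates by $u\in\F_{2^h}$. Write $(1,u,\dots,u^{\ell-1})$ as a vector in $\F_2^{\ell h}$, and let $P_u\in\F_2[Z]$ be the polynomial of degree less than $\ell h$ with this coefficient vector. By the Vandermonde determinant, any $\ell$ of the $P_u$ are linearly independent over $\F_2$. Embed $[A]$ in $\F_{2^\ell}^2$ and define
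\[
E_0(\alpha,y)_u=\langle y,P_u(\alpha)\rangle,
\]
where the inner product is taken after a linear identification of $\F_{2^\ell}$ with $\F_2^\ell$.

Prescribe the symbols on a set $T$ of $\ell$ coordinates. For fixed $\alpha$, this is a square linear system in $y$ over $\F_2$. The number of its solutions is at most the size of its left kernel
\[
K_\alpha=\Big\{\zeta\in\F_2^T:\ \sum_{u\in T}\zeta_uP_u(\alpha)=0\Big\}.
\]
The zero vector lies in all $2^\ell$ of these kernels. Any other $\zeta$ lies in at most $\ell h-1$ of them, since $\sum_u\zeta_uP_u$ is a nonzero polynomial. So the number of consistent messages is at most
\[
\sum_\alpha|K_\alpha|\le\ell h2^\ell\le2h^2\sqrt A\le A^{2/3},
\]
where the last step uses $A\ge h^{18}\ge64h^{12}$.

\textbf{Inductive step.} Take $C$ in (F2) to be a power of two, and let
\[
a_{j+1}=\max\{2a_j,\ \lceil90\log(4C)/\theta_j\rceil\}.
\]
Given $h^{a_{j+1}}\le A\le v$, choose a prime $p$ with $A^{1/3}\le p\le2A^{1/3}$. Then $h^{a_j}\le p^2\le A\le v$, so the inductive hypothesis gives a map $E_j$ with message set $\F_p^2$. Embed $[A]$ in $\F_p^3$ and define
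\[
E_{j+1}(\alpha,\beta,\xi)_u=\big(E_j(\alpha,\beta)_u,\ E_j(\xi,\alpha\xi+\beta)_u\big).
\]
View $(\alpha,\beta)$ as the line with slope $\alpha$ and intercept $\beta$. Then $(\xi,\alpha\xi+\beta)$ is a point on this line, and the incident pair determines the message. Prescribing $h$ coordinates leaves at most $p^{2\theta_j}\le p^{4/3}$ lines, and at most that many points. By (F2), the number of consistent messages is at most
\[
Cp^{44\theta_j/15}\le4C\,A^{44\theta_j/45}\le A^{89\theta_j/90}=A^{\theta_{j+1}}.
\]
The first inequality uses $p\le 2A^{1/3}$ and $\theta_j\le2/3$. The second holds because $A\ge2^{a_{j+1}}$ gives $A^{\theta_j/90}\ge4C$.

The construction of $E_j$ computes one table at each of $j+1$ levels, and each table has at most $2^jv^2$ bits. The fields and primes are found by exhaustive search in time $v^{O(1)}$. This gives the running time.
\end{proof}

The main theorem now follows by splitting an assignment into pieces and encoding each piece with Lemma~\ref{lem:code}.

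\begin{theorem}\label{thm:main}
In the circuit model, the following statements are equivalent.
\begin{itemize}
\item[(a)] FPT = W[P].
\item[(b)] For some computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N$, a deterministic polynomial-time algorithm has ratio $g(n)\log n/n$ on \maxi.
\item[(c)] For some such $g$, a deterministic polynomial-time algorithm has ratio $g(n)\log n/n$ on \maxiOne with counting objectives.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (c) is a special case of (b).

\textbf{(c) implies (a)}: Suppose the ratio holds for $n\ge n_0$. Consider an instance of weighted circuit satisfiability with a circuit $\Gamma_0$ of size $s$ and parameter $c\ge1$. Let $j$ be least with $c\theta_j\le1$, and let $\sigma=|\Sigma_j|^c$. From $c$, compute an integer $h_0\ge2$ such that every $h\ge h_0$ satisfies
\[
h^{a_j}\le2^h,\qquad 2^h\ge n_0,\qquad g(2^h)\ge\sigma+1.
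\]
Let $h=\max\{h_0,\lceil\log s\rceil\}$ and $v=2^h$. Build a circuit $\Gamma$ whose input is $x=(x_1,\dots,x_c)$, with $x_i\in\{0,1\}^h$. It accepts if the $x_i$ name distinct inputs of $\Gamma_0$, and $\Gamma_0$ accepts when exactly these inputs are set to one. It suffices to decide whether $\Gamma$ is satisfiable.

Let $E:\{0,1\}^h\to\Sigma_j^v$ be the map of Lemma~\ref{lem:code} with $A=v$, and put
\[
V=[v]\times\Sigma_j^c,\qquad O_x=\{(u,E(x_1)_u,\dots,E(x_c)_u):u\in[v]\}.
\]
Consider $T\subseteq V$ with $|T|\ge h$. If two elements of $T$ have the same first entry, no $O_x$ contains $T$. Otherwise, $T$ prescribes at least $h$ symbols of each $E(x_i)$. This leaves at most $v^{\theta_j}$ candidates for each $x_i$, and they are found by scanning the table of $E$. The list $\{x:T\subseteq O_x\}$ is the product of the $c$ candidate sets, so it has at most $v^{c\theta_j}\le v$ members.

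Hence we have a $(v,h,v)$-encoding. Its decoder, and therefore $\Psi(\Gamma)$, can be built in time $(\sigma v)^{O(1)}$, with an exponent independent of $c$. The instance has $n=(\sigma+1)v$ elements, and
\[
\frac tk=\frac hv\le\frac{(\sigma+1)\log n}{n}\le\frac{g(n)\log n}{n}.
\]
By Lemma~\ref{lem:red}, one call to the approximation algorithm decides whether $\Gamma$ is satisfiable. Since $v\le2^{h_0}+2s$, the total time is $\phi(c)s^{O(1)}$ for a computable $\phi$.

\textbf{(a) implies (b)}: We use the partitioning method of \citet{Halldorsson2000}, with larger parts. Take $\iota$ from (F1). There is a nondecreasing, unbounded $g'(n)\le\min\{\iota(n),\sqrt n\}$ that is computable in time $\poly(n)$: evaluate $\iota(1),\iota(2),\dots$ for $n$ steps in total, and cap the last completed value (or $0$, if there is none) at $\lfloor\sqrt n\rfloor$. For large $n$, partition $U$ into at most $2n/(g'(n)\log n)$ parts, each of size at most $g'(n)\log n$.

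Given the circuits, a set $P$ of at most this size, a subset $T_0$ and a number $\tau$, consider the question whether some independent $T$ with $T_0\subseteq T\subseteq P$ has $f(T)\ge\tau$. A witness has $|P|$ bits, so the question is in P by (F1). Binary search on $\tau$, followed by enlarging $T_0$ one element at a time, finds a best independent subset of each part. We return the best of these sets.

If $O$ is optimal, then $f(O)\le\sum_Pf(O\cap P)$ by submodularity and non-negativity, and every $O\cap P$ is independent. So (b) holds with $g=\lfloor g'/2\rfloor$.
\end{proof}

\section{The Leading Constant, when the budget is fixed}\label{sect:constant}
Exhaustive search of parts of size $K\log n$ gives ratio about $K\log n/n$ in polynomial time, for every constant $K$. The leading constant is therefore meaningful only for a fixed budget of queries or time. We start with queries, where one hidden set of density $1/\lambda$ suffices. Recall that $\ln\lambda=1$ for \maxi, and $\ln\lambda=1+1/\lambda$ for \maxiOne.

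\begin{proposition}\label{prop:oracle}
Fix $0<\epsi<1$, and let $q=q(n)$ satisfy $q\to\infty$ and $\ln q=o(n)$. For all large $n$, neither a randomized algorithm with $q$ queries nor a deterministic algorithm with $nq$ queries achieves $(1+\epsi)\lambda\ln q/n$ on all $n$-element instances. This holds for \maxi and for \maxiOne, with their respective values of $\lambda$.
\end{proposition}
\begin{proof}
Fix $V\subseteq U$ of size $v=\lfloor n/\ln\lambda\rfloor$, let $f(S)=|S\cap V|$, and put
\[
t=\left\lceil\frac{(1+\epsi/2)\ln q}{\ln\lambda}\right\rceil,\qquad k=\left\lfloor\frac{(1-\epsi/4)v}{\lambda}\right\rfloor.
\]
Since $1+\epsi/2<(1+\epsi)(1-\epsi/4)$, we have $t/k\le(1+\epsi)\lambda\ln q/n$ for large $n$. For $R\subseteq V$, let $\mathcal J_R=\{T\subseteq V:|T|<t\text{ or }T\subseteq R\}$. For \maxi we have $V=U$, and we use $\mathcal J_R$ itself. For \maxiOne we use its $k$-padding by $U\setminus V$, which is allowed since $n-v\ge v/\kappa\ge k$.

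Fix the random bits of the algorithm, and run it with $R=\emptyset$. Let $\mathcal T$ consist of the sets $S\cap V$ of size at least $t$, where $S$ is a query or the output. Suppose $|R|\ge k$ and $R$ contains no member of $\mathcal T$. Then the run on the instance defined by $R$ is the same. Its output is dependent or has value less than $t$, while $\OPT\ge k$, so the algorithm fails.

Now put each element of $V$ in $R$ independently with probability $1/\lambda$. Each member of $\mathcal T$ lies in $R$ with probability at most $\lambda^{-t}\le q^{-1-\epsi/2}$.

In the randomized case, $|\mathcal T|\le q+1$. So with probability $1-o(1)$, the set $R$ contains no member of $\mathcal T$ and has size at least $k$. By averaging, there is a fixed $R$ on which the algorithm succeeds with probability $o(1)$.

In the deterministic case, $|\mathcal T|\le nq+1$, so $R$ contains $o(n)$ members of $\mathcal T$ in expectation. Delete from $R$ one element of each such member. The remaining set has expected size at least $v/\lambda-o(n)\ge k$, so some outcome makes the algorithm fail.
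\end{proof}

Next, we prove the same bound for algorithms that see the circuits. Independent random sets $O_x$ would give the right value of $t$, but they have no evident small decoder. Instead, we let $O_x$ be an intersection of $r$ much denser random sets, one for each piece of $x$. Each piece has $1/r$ of the bits, and each element reveals $1/r$ as much about it. The value of $t$ is thus unchanged, while the pieces can be decoded separately.

\begin{theorem}\label{thm:seth}
Assume randomized SETH, and let $c>1$ and $\epsi>0$. For \maxi and for \maxiOne, no randomized algorithm with running time $O(n^c)$ has ratio
\[
(1+\epsi)\frac{\lambda c\ln n}{n}
\]
on circuit instances of length $N\le n^{1+\epsi}$. This remains true if the algorithm may also call the oracles, paying only for writing each query as a list of elements.
\end{theorem}
\begin{proof}
Decreasing $\epsi$ strengthens the statement, so assume $\epsi<\min\{1,c-1\}$. Let $\eta=\epsi/3$ and $r=\lceil4c/\epsi\rceil$. Let $\Gamma$ be a $d$-CNF formula on $m$ variables, for a constant $d$; by adding variables, assume that $r$ divides $m$. Put
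\[
A=2^{m/r},\quad v=\big\lceil2^{m/(c(1+\eta))}\big\rceil,\quad k=\big\lfloor v/\lambda-v^{2/3}\big\rfloor,\quad t=\left\lceil\frac{(1+\eta)m\ln2}{\ln\lambda}\right\rceil.
\]
Note that $A\le v^{\epsi/2}$. Let $V=[v]$. For each $i\in[r]$ and $y\in\{0,1\}^{m/r}$, draw $R_{i,y}\subseteq V$ by including each element with probability $\delta=\lambda^{-1/r}$, with all choices independent. (Rounding $\delta$ to $2m$ bits changes the joint distribution by $o(1)$ in total variation.) For $x=(x_1,\dots,x_r)$, let
\[
O_x=R_{1,x_1}\cap\dots\cap R_{r,x_r}.
\]

We claim that this is a $(k,t,m^{2r})$-encoding with probability $1-o(1)$. Each $|O_x|$ is binomial with mean $v/\lambda$. By Hoeffding's inequality, some $O_x$ has fewer than $k$ elements with probability at most $2^m\exp(-2v^{1/3})=o(1)$. Next, $\delta^t\le A^{-1-\eta}$. The probability that, for some $i$, some $t$-element set lies in $m^2$ of the sets $R_{i,y}$ is therefore at most
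\[
r\,v^t\,(A\delta^t)^{m^2}\le r\,v^tA^{-\eta m^2}=2^{O(m^2)-\Omega(m^3)}=o(1).
\]
Since $\{x:T\subseteq O_x\}=\prod_{i=1}^r\{y:T\subseteq R_{i,y}\}$, the claim follows.

A decoder tests all the inclusions $T\subseteq R_{i,y}$ with $O(rAv)$ gates. It then extracts the at most $m^2$ candidates for each piece and forms their product, with $A\poly(m)$ further gates. Use $\Psi_0(\Gamma)$ for \maxi and $\Psi(\Gamma)$ for \maxiOne. Then $n=v$ or $n=v+k$, respectively, and in both cases $n=(1+o(1))v\ln\lambda$. By Lemma~\ref{lem:red}(ii), the length of the instance and the time to build it are at most $Av\poly(m)$, which is at most $n^{1+\epsi}$ for large $m$. Moreover,
\[
\frac tk=(1+o(1))(1+\eta)\frac{\lambda m\ln2}{v\ln\lambda}=(1+o(1))(1+\eta)^2\,\frac{\lambda c\ln n}{n},
\]
and $(1+\eta)^2<1+\epsi$. By Lemma~\ref{lem:red}(i), the assumed algorithm decides the satisfiability of $\Gamma$ with probability at least $2/3-o(1)$, which is amplified by repetition.

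An oracle query $S$ can be answered from the table of the sets $R_{i,y}$ in time $(1+|S|)A\poly(m)$. With or without oracles, the total time is thus at most
\[
n^cA\poly(m)=2^{\left(\frac1{1+\eta}+\frac1r\right)m}\poly(m).
\]
Since $r>4/\epsi>1+1/\eta$, the coefficient of $m$ in the exponent is less than $1$. It does not depend on $d$, which contradicts randomized SETH.
\end{proof}

\section{The BlockCover Algorithm}\label{sect:alg}
This section presents BlockCover (\bc, Alg.~\ref{alg:bc}), which matches the bounds of Section~\ref{sect:constant}. Exhaustive search guesses the entire intersection of an optimal set with a block of the ground set. It is more economical to guess a small fraction of this intersection in each of many blocks. The next lemma bounds the cost $\ln(1/\mu(T))$ of one such guess $T$; it is proved in Appendix~\ref{apx}. We write $w(T)=\sum_{u\in T}w(u)$, and we take $0\ln(b/0)=0$.

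\begin{lemma}\label{lem:cover}
For every $0<\eta<1/2$, there are an integer $b\ge1$ and a function $\mu:2^{[b]}\to\mathbb Q_{\ge0}$ with $\sum_T\mu(T)=1/2$ that have the following property. For every $X\subseteq[b]$ and every $w:X\to\reals$, some $T\subseteq X$ satisfies
\[
w(T)\ge\eta(1-\eta)w(X)\qquad\text{and}\qquad\ln\frac1{\mu(T)}\le\eta|X|\ln\frac b{|X|}+\eta^2b.
\]
\end{lemma}

For fixed $\eta$, the function $\mu$ is a table of constant size. The algorithm first finds a basis $B$, inside which the problem is unconstrained. It then splits $U\setminus B$ into blocks, and tries sequences of guesses on consecutive blocks whose total cost is at most $\ln q$. The removal of $B$ is the source of the better constant on \maxiOne: there, a large optimal set forces $B$ to be large, so that fewer blocks remain.

\begin{algorithm}[t]
\caption{\bc$(f,\mathcal I,q,\epsi)$: The BlockCover Algorithm}\label{alg:bc}
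\begin{algorithmic}[1]
\STATE {\bfseries Input:} submodular $f:2^U\to\reals$, independence system $\mathcal I$, $q>1$, $\epsi\in(0,1)$
\STATE {\bfseries Output:} a member of $\mathcal I$
\STATE Take $b,\mu$ from Lemma~\ref{lem:cover} with $\eta=\epsi/8$
\STATE $B\gets$ a basis of $\mathcal I$, found in one scan of $U$
\STATE $\mathcal C\gets\{\emptyset,\ \texttt{DOUBLE-GREEDY}(f|_B)\}\cup\{\{u\}:u\in U\}$
\STATE Split $U\setminus B$ into blocks $P_1,\dots,P_z$ of size $b$, filling the last with placeholders; identify each with $[b]$
\STATE $H\gets[z]$ (deterministic version), or $\lceil\ln^3q\rceil$ independent uniform samples from $[z]$ (randomized version); if $z=0$, $H\gets\emptyset$
\FOR{$i\in H$}
\FOR{each $j\ge i$ and $T_i\subseteq P_i,\dots,T_j\subseteq P_j$ with $\prod_{l=i}^j\mu(T_l)\ge1/q$}
\STATE Add $(T_i\cup\dots\cup T_j)\cap U$ to $\mathcal C$
\ENDFOR
\ENDFOR
\STATE \textbf{return} a set of largest value in $\mathcal C\cap\mathcal I$
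\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $0<\epsi<1$, and let $q=q(n)$ satisfy $q\to\infty$ and $\ln q=o(n)$. On \maxi and on \maxiOne, \bc has ratio
\[
\rho=(1-\epsi)\frac{\lambda\ln q}{n}.
\]
The deterministic version makes $O(nq)$ queries. The randomized version makes $O(n+q\ln^3q)$ queries and succeeds with probability $1-o(1)$.
\end{theorem}
\begin{proof}
\textbf{Queries.} For a fixed start $i$, the products $\prod_l\mu(T_l)$ of all sequences sum to at most $\sum_{d\ge1}2^{-d}=1$. Hence at most $q$ sequences have product at least $1/q$. These sequences have length at most $\log q$, and they are closed under taking nonempty prefixes, so depth-first search lists them efficiently. The remaining steps use $O(n)$ queries.

\textbf{Linear weights.} Let $O=\{o_1,o_2,\dots\}$ be optimal. Define
\[
w(o_i)=f(\{o_1,\dots,o_i\})-f(\{o_1,\dots,o_{i-1}\}),\qquad W=w(O).
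\]
By submodularity and optimality, $w(o_i)\ge f(O)-f(O\setminus\{o_i\})\ge0$. Submodularity also gives $f(T)\ge f(\emptyset)+w(T)$ for all $T\subseteq O$, with equality for $T=O$. Thus, for $T\subseteq O$ and $0\le\alpha\le1$,
\begin{equation}\label{eq:linear}
w(T)\ge\alpha W\quad\Longrightarrow\quad f(T)\ge\alpha\OPT.
\end{equation}
If $W=0$, the empty set is optimal. If some $u\in O$ has $w(u)\ge\rho W$, then $\{u\}$ suffices. If $w(O\cap B)\ge\eta W$, then by \eqref{eq:linear} and (F3), double greedy obtains $(\eta/3)\OPT$, which suffices since $\rho=o(1)$. Assume from now on that none of these cases occurs.

\textbf{Total weight and cost.} Let $X_l=O\cap P_l$. Let $T_l\subseteq X_l$ be given by Lemma~\ref{lem:cover}, and let $c_l=\ln(1/\mu(T_l))$ be its cost. Then $\ln2\le c_l\le b$, and
\begin{equation}\label{eq:weight}
\sum_lw(T_l)\ge\eta(1-\eta)^2W\ge\eta(1-2\eta)W.
\end{equation}
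The tangent bound $\ln y\le\ln\lambda-1+y/\lambda$, together with $zb\le n-|B|+b$, gives
\[
\sum_l|X_l|\ln\frac b{|X_l|}\le(\ln\lambda-1)|O|+\frac{n-|B|+b}{\lambda}\le\frac{n+b}\lambda.
\]
On \maxi, the last step holds because $\ln\lambda-1=0$. On \maxiOne, it holds because $\ln\lambda-1=1/\lambda$ and $|O|\le|B|$. Since $\lambda<4$, we obtain
\[
\sum_lc_l\le\eta\,\frac{n+b}{\lambda}+\eta^2(n+b)\le\eta(1+4\eta)\frac{n+b}\lambda.
\]

\textbf{A good interval.} Let $n$ be large enough that $\ln q>b$. Cut $[z]$ from left to right into maximal intervals of total cost at most $\ln q$. Every interval except the last has cost more than $\ln q-b$. Since $\ln q\to\infty$ and $n/\ln q\to\infty$, the number $J$ of intervals satisfies, for large $n$,
\[
J\le1+\frac{\eta(1+4\eta)(n+b)}{\lambda(\ln q-b)}\le\eta(1+5\eta)\frac n{\lambda\ln q}.
\]
The weight of an interval is the sum of its values $w(T_l)$. Call an interval \emph{good} if its weight is at least $\rho W$. The other intervals have total weight at most
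\[
J\rho W\le\eta(1+5\eta)(1-8\eta)W\le\eta(1-3\eta)W.
\]
By \eqref{eq:weight}, the good intervals have total weight at least $\eta^2W>0$. If $H$ contains the first index of a good interval, the union of the sets $T_l$ of that interval is added to $\mathcal C$. This union is a subset of $O$, so it is independent, and its value is at least $\rho\OPT$ by \eqref{eq:linear}. This proves the ratio of the deterministic version.

\textbf{Many good intervals.} An interval has at most $\log q$ blocks, and every element of $O$ has weight less than $\rho W$. So each interval has weight at most $b\rho W\log q$, and the number of good intervals is at least
\[
\frac{\eta^2}{b\rho\log q}=\Omega\left(\frac n{\ln^2q}\right).
\]
As $z\le n$, a uniform index starts a good interval with probability $\Omega(1/\ln^2q)$. All $\lceil\ln^3q\rceil$ samples miss with probability at most $e^{-\Omega(\ln q)}=o(1)$.
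\end{proof}

Together, Theorem~\ref{thm:alg} and Proposition~\ref{prop:oracle} determine the optimal ratio for every superlinear and subexponential number of queries.

\begin{corollary}\label{cor:tight}
Let $Q=Q(n)$ satisfy $Q/n\to\infty$ and $\ln Q=o(n)$. The best ratio achievable with $Q$ queries is $(1+o(1))\lambda\ln Q/n$ for randomized algorithms, and $(1+o(1))\lambda\ln(Q/n)/n$ for deterministic algorithms. Here $\lambda=e$ on \maxi, and $\lambda=\kappa$ on \maxiOne.
\end{corollary}
\begin{proof}
For randomized algorithms, apply Theorem~\ref{thm:alg} with $q=Q/\ln^4Q$ and Proposition~\ref{prop:oracle} with $q=Q$. For deterministic algorithms, apply Theorem~\ref{thm:alg} with $q$ a small constant multiple of $Q/n$, and Proposition~\ref{prop:oracle} with $q=Q/n$. In both cases, $\epsi>0$ is arbitrary.
\end{proof}

We remark that, for $q\le\poly(n)$ and with queries written as lists, the randomized version of \bc runs in time $O(n^2)+q\poly(\log n)$. Taking $q=n^{c-\epsi}$ shows that the constant $\lambda c$ of Theorem~\ref{thm:seth}, in its form with oracles, is best possible for every $c\ge2$.

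\appendix
\section{Appendix}\label{apx}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The integer $b$ will be large in terms of $\eta$. For $1\le s\le b$, let
\[
t_s=\lceil\eta s\rceil,\qquad M_s=\big\lceil2b^2(b/s)^{t_s}\big\rceil\le3b^3(b/s)^{\eta s}.
\]
Let $\mathcal F_s$ be a list of $M_s$ independent random sets, each of which is the set of values of $t_s$ independent uniform draws from $[b]$.

Fix $X\subseteq[b]$ of size $s\ge1$. The number of entries of $\mathcal F_s$ contained in $X$ is binomial, with mean at least $2b^2$. By the Chernoff bound, it is less than $b^2$ with probability at most $e^{-b^2/4}$. Condition on which entries are contained in $X$, and suppose there are at least $b^2$ of them. These entries are independent, and each consists of $t_s$ independent uniform draws from $X$. So each contains a given $u\in X$ with probability
\[
1-(1-1/s)^{t_s}\ge1-e^{-\eta}\ge\eta-\eta^2/2.
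\]
By Hoeffding's inequality, the fraction of them that contain $u$ is less than $\eta-\eta^2$ with probability at most $e^{-\eta^4b^2/2}$.

For large $b$, we have $2^b\big(e^{-b^2/4}+be^{-\eta^4b^2/2}\big)<1$. Hence the lists can be fixed so that, for every nonempty $X$, some entries of $\mathcal F_{|X|}$ are contained in $X$, and every $u\in X$ belongs to at least an $\eta(1-\eta)$ fraction of these entries. For any $w\ge0$, their average weight is at least $\eta(1-\eta)w(X)$, so one of them, say $T$, has at least this weight. For $X=\emptyset$, let $\mathcal F_0$ have the single entry $T=\emptyset$, and let $M_0=1$.

For $0\le s\le b$, give mass $1/(2(b+1)M_s)$ to each entry of $\mathcal F_s$. Let $\mu(S)$ be the total mass of the entries equal to $S$. Then $\sum_S\mu(S)=1/2$, and the set $T$ chosen for $X$ satisfies
\[
\ln\frac1{\mu(T)}\le\ln\big(2(b+1)M_{|X|}\big)\le\eta|X|\ln\frac b{|X|}+\ln\big(6b^3(b+1)\big).
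\]
For large $b$, the last term is at most $\eta^2b$.
\end{proof}

\end{document}
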